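\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cout}{C_{\mathrm{out}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\soccer}{\texttt{SOCCER}}

\title{A Short Analysis of Distributed $k$-Means\\ with a Small Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of \soccer, the distributed $k$-means algorithm of Hess, Visbord and Sabato. The existing analysis adapts a chain of lemmas from online clustering, which rest on dividing the data into bins of growing size. We replace these by one application of Markov's inequality: once its $s$ largest terms are deleted, a sampled nonnegative sum exceeds twice the mean of the full sampled sum with probability at most $2^{-s}$. The algorithm and its parameters are unchanged, and the approximation constant is slightly smaller. The stated bound of fewer than $1/\epsilon-1$ rounds is false. We prove that there are fewer than $1/\epsilon$ sampling rounds, and that this is tight. A few more lines give an approximation factor that does not depend on the number of rounds.
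\end{abstract}

\section{Introduction}

When a dataset is spread over many machines, the time needed to cluster it is often governed by the number of communication rounds. One way to keep this number small is to let a coordinator cluster a sample, let the machines discard the points that are now well served, and repeat on the rest. The \soccer\ algorithm of \citet{HVS} (henceforth HVS23) follows this plan. It decides which points are well served from the \emph{truncated cost} of a second sample, that is, the cost of this sample after its most expensive points are deleted. With a coordinator that can cluster $\tilde O(kn^\epsilon)$ points, it uses $O(1/\epsilon)$ rounds and broadcasts little more than $k$ centers in each.

The analysis of \soccer\ is much less simple than the algorithm. Distances are unbounded, so the cost of a sample need not be concentrated. Moreover, the number of deleted points does not grow with $n$, which leaves no room for a union bound over all clusterings. HVS23 handle this by sketching how three lemmas of \citet{HMS} can be reproved with other definitions and smaller constants.

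In this work, we bound truncated costs directly. If the $s$ largest terms are deleted from a nonnegative sum, then the $(s+1)$-th power of what remains is at most a sum of products of \emph{distinct} terms. For a random sample, the expectation of such a product is immediate. This observation, the lower Chernoff bound and the triangle inequality suffice to analyze a round.

\textbf{Our contribution~~} We prove the main theorem of HVS23 from first principles, for the same algorithm and with constants at least as good. The one exception is its bound on the number of rounds, which we show to be false and replace by the tight bound. We also remove the number of rounds from the approximation factor. All proofs are given in full in the appendix.

\section{Related work}

The closest work is HVS23, whose statements we cite from the arXiv version, together with the work of \citet{HMS} on which it relies. The latter compares the cost of a sample with the cost of the dataset through a \emph{linear bin division}, which refines the equal-size bins of \citet{MOP}. The points are sorted by distance and cut into bins of linearly growing size. All bins are shown to be well represented in the sample, and the sampled cost of each bin is charged to the preceding bin. The optimal clusters are also classified as small or large, and the two kinds are treated separately. Our proof needs neither the bins nor this classification. We keep two ideas from these works: spare centers absorb the outliers of the sample, and a small exceptional set of points is paid for by the removal threshold. We know of no other proof of the guarantees of \soccer.

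Our other ingredients also have precedents. The bound on truncated sums is a weighted form of the argument behind the deletion lemma of \citet{RR}; see also \citet{JR}. Sums of products of distinct terms were used for tail bounds by \citet{SSS}. Assigning the points of an optimal cluster to its sampled points, with a bounded load on each, goes back to \citet{Indyk}. The loss from restricting centers to a subset of the data is standard \citep[e.g.,][]{Guha}.

Repeated sampling and removal was used by \citet{MP} and by \citet{EIM}. Their approximation factors do not grow with the number of rounds, and our bound on the number of surviving points is a quantile argument of the kind used in the latter work. \citet{Rozhon} simplified the analysis of the \texttt{$k$-means||} algorithm, and \citet{CWWZ} recently gave distributed coreset constructions for Euclidean data. These results concern other algorithms.

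\section{Setting and notation}

Let $(X,\rho)$ be a metric space with $n$ points, divided arbitrarily among machines that communicate only with a coordinator. Duplicates count as distinct points, and a broadcast counts as one transmission. Logarithms are natural. For $f:X\to\mathbb{R}_+$, $S\subseteq X$ and a real $l\ge0$, write
\[
f(S):=\sum_{x\in S}f(x),\qquad f_l(S):=\min\{f(S\setminus Z)\mid Z\subseteq S,\ |Z|\le l\}.
\]
When $f(x)=\rho(x,T)^2$ is the squared distance to a set of centers $T$, these are the cost $\cost(S,T)$ and the truncated cost $\cost_l(S,T)$. Fix a set $\OPT\subseteq X$ of at most $k$ centers that minimizes $\cost(X,\cdot)$. Grouping the points by their nearest center in $\OPT$, with ties broken in a fixed way, gives the \emph{optimal clusters}.

The coordinator has a centralized \emph{$\beta$-approximation} algorithm $\cA$. Given $S$ and $l\ge1$, it returns a set $\cA(S,l)$ of at most $l$ points of $S$, whose cost on $S$ is at most $\beta$ times that of any other such set. An \emph{$\alpha$-sample} of a set includes each of its points independently with probability $\alpha$.

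\section{The guarantees of \soccer}

Given $k$, a confidence parameter $\delta$ and a coordinator parameter $\epsilon$, define
\[
L:=\log\frac{1.1k}{\delta\epsilon},\qquad \eta:=36kn^\epsilon L,\qquad k_+:=k+9L.
\]
\soccer, described in Section~\ref{sec:alg}, runs some number $r$ of \emph{sampling rounds}, and then collects and clusters the remaining points in a last round. As in the cost analysis of HVS23, we let $I:=r+1$ count all of these rounds.

\begin{theorem}[Theorem 4.1 of HVS23, with the first part corrected]\label{thm:main}
Let $k\ge5$ and $\delta,\epsilon\in(0,1)$, and let $n$ be large enough that $n^\epsilon\ge1/(\delta\epsilon^3)$. Let $\Cout$ be the output of \soccer\ with a $\beta$-approximation algorithm $\cA$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item $r<1/\epsilon$. More precisely, if $r\ge1$ then $r<\frac1\epsilon\big(1-\frac{\log(36kL)}{\log n}\big)$.
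\item $|\Cout|\le rk_++k\le Ik_+$.
\item $\cost(X,\Cout)\le\big(r(73\beta+44)+4\beta\big)\cost(X,\OPT)\le I(80\beta+44)\cost(X,\OPT)$.
\item The coordinator receives at most $2I\eta=72Ikn^\epsilon L$ points.
\item The coordinator broadcasts at most $rk_+\le Ik_+$ points.
\end{enumerate}
\end{theorem}

The final bounds in parts 2--5 are those of HVS23. The condition on $n$ makes their assumption of a sufficiently large dataset explicit, and is needed only for part 4. If the last round is left out of the count, as in their experiments, then parts 3 and 5 still hold with $I=r\ge1$.

In place of part 1, HVS23 state that $I<1/\epsilon-1$. Their proof reaches the more precise expression in part 1 and then bounds it by $1/\epsilon-1$, but this expression tends to $1/\epsilon$ as $n$ grows. Theorem~\ref{thm:lower} below shows that the stated inequality fails whether or not the last round is counted, and that part 1 is the best possible replacement.

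\section{The \soccer\ algorithm}\label{sec:alg}

Alg.~\ref{alg:soccer} restates the algorithm of HVS23. Their threshold is defined through $d_k:=6.5L$, and we abbreviate the two quantities that appear in it by
\[
t:=\tfrac32(k+1)d_k=9.75(k+1)L,\qquad D:=\tfrac32kd_k=9.75kL.
\]
The set $V$ consists of the points still held by the machines. Sampling and removal act on each point separately, so the division of $V$ among the machines plays no part in the analysis.

\begin{algorithm}[ht]
\caption{\soccer\ \citep{HVS}}\label{alg:soccer}
\begin{algorithmic}[1]
\STATE $V\leftarrow X$, $\Cout\leftarrow\emptyset$.
\WHILE{$|V|>\eta$}
\STATE The machines send two independent $\alpha$-samples $P_1,P_2$ of $V$, where $\alpha:=\eta/|V|$.
\STATE The coordinator computes $C\leftarrow\cA(P_1,k_+)$ and $v\leftarrow\cost_t(P_2,C)/D$.
\STATE It adds $C$ to $\Cout$ and broadcasts $(C,v)$.
\STATE The machines set $V\leftarrow\{x\in V\mid\rho(x,C)^2>v\}$ and report how many points they hold.
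\ENDWHILE
\STATE The machines send $V$, and the coordinator adds $\cA(V,k)$ to $\Cout$.
\RETURN $\Cout$.
\end{algorithmic}
\end{algorithm}

\section{Main lemma}

Theorem~\ref{thm:main} follows from a statement about one sampling round. It corresponds to Lemma 6.1 of HVS23, where the constants are $80\beta+44$ and $35.75$.

\begin{lemma}\label{lem:main}
Let $k\ge5$. Consider a sampling round that starts from a given set $V$, removes the set $R$ and leaves $V':=V\setminus R$. With probability at least $1-0.95\delta\epsilon$,
\begin{itemize}
\item $\cost(R,C)\le(73\beta+44)\cost(V,\OPT)$;
\item $|V'|<33kL/\alpha<|V|/n^\epsilon$.
\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:lemma}, has three steps. First, each point of $P_1$ stands in for $O(1/\alpha)$ points of its optimal cluster. This shows that $C$ is cheap outside a set $B$ of $O(kL/\alpha)$ points. Second, the truncation can delete all of $P_2\cap B$, so $v$ is small enough that we can afford to pay $v$ for each point of $B$. Third, the definition of $v$ lets at most $t+D$ points of $P_2$ survive, so few points of $V$ survive. Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:main}.

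\section{Beyond the main theorem: The role of the number of rounds}

The two results in this section are not used in the proof of Theorem~\ref{thm:main}. The first, proved in Appendix~\ref{app:lower}, justifies our correction. Note that $\lceil1/\epsilon\rceil-1$ is the largest integer below $1/\epsilon$, and is at least $1/\epsilon-1$.

\begin{theorem}\label{thm:lower}
Fix $k\ge5$ and $\delta,\epsilon\in(0,1)$. On the subset $X=\{(2n)^j\mid j=1,\dots,n\}$ of the real line, and for any $\cA$, the probability that $r\ge\lceil1/\epsilon\rceil-1$ tends to $1$ as $n\to\infty$.
\end{theorem}

The second, proved in Appendix~\ref{app:free}, shows that the approximation factor stays bounded however many rounds are used.

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem~\ref{thm:main}, suppose also that $n^\epsilon\ge36k$. With probability at least $1-\delta$, the conclusions of that theorem hold, and in addition
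\[
\cost(X,\Cout)\le(150\beta+88)\cost(X,\OPT).
\]
\end{theorem}

\section{Conclusion}

The guarantees of \soccer\ follow from a moment bound for truncated sums and an assignment of points to sampled points. The moment bound assumes only nonnegativity, so it may also shorten other analyses that estimate an unbounded cost from a sample.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We start with two auxiliary lemmas. Part (a) of the first is the bound that replaces the bin divisions, and part (b) is a Chernoff bound.

\begin{lemma}\label{lem:sample}
Fix $s\ge0$, $f:V\to\mathbb{R}_+$ and $S\subseteq V$, and let $P$ be an $\alpha$-sample of $V$. Each of the following fails with probability at most $2^{-s}$:
\[
\text{\rm(a)}\quad f_s(P)\le2\alpha f(V);\qquad\qquad
\text{\rm(b)}\quad |P\cap S|\ge\tfrac23\alpha|S|-s.
\]
When $f$ is the indicator of $S$, {\rm(a)} implies $|P\cap S|\le2\alpha|S|+s$.
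\end{lemma}

\begin{proof}
(a) Let $p:=\lfloor s\rfloor+1$, and let $H$ be the sum of $f(x_1)\cdots f(x_p)$ over all ordered $p$-tuples of distinct points of $P$. However the first $j\le s$ points are chosen, the sum of $f$ over the choices for the next point is at least $f_s(P)$. Hence $H\ge f_s(P)^p$. A tuple of distinct points of $V$ lies in $P$ with probability $\alpha^p$, so
\[
\E[f_s(P)^p]\le\E[H]\le(\alpha f(V))^p.
\]
By Markov's inequality, (a) fails with probability at most $2^{-p}\le2^{-s}$.

(b) Apply Markov's inequality to $2^{-|P\cap S|}$, whose mean is $(1-\alpha/2)^{|S|}\le e^{-\alpha|S|/2}\le2^{-2\alpha|S|/3}$.
\end{proof}

\begin{lemma}\label{lem:centers}
If $Q\subseteq S\subseteq X$ and $l\ge k+|S\setminus Q|$, then $\cost(S,\cA(S,l))\le4\beta\,\cost(Q,\OPT)$.
\end{lemma}

\begin{proof}
In each optimal cluster that meets $Q$, pick the point of $Q$ nearest to the center. Every $x\in Q$ is within $2\rho(x,\OPT)$ of the point picked in its cluster. Together with $S\setminus Q$, this gives at most $l$ centers from $S$, whose cost on $S$ is at most $4\,\cost(Q,\OPT)$.
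\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $g(x):=\rho(x,\OPT)^2$ and $w(x):=\rho(x,C)^2$, and set $s:=2L$. We apply Lemma~\ref{lem:sample} to $P_1$ a total of $k+1$ times, and then three times to $P_2$, conditionally on $P_1$. This makes at most $2k$ applications. Since $L>\log5.5>1.7$, the probability that any of them fails is at most
\begin{equation}\label{eq:fail}
2k\cdot2^{-s}=2ke^{-L}(e/4)^L\le\frac{2\delta\epsilon}{1.1}\cdot0.52<0.95\delta\epsilon.
\end{equation}
We assume below that none fails.

\medskip\noindent\emph{Step 1: $C$ is cheap outside a small set.}
Let $Y_1,\dots,Y_k$ be the optimal clusters, restricted to $V$. By Lemma~\ref{lem:sample}(b),
\begin{equation}\label{eq:clusters}
|Y_j|\le\frac{3}{2\alpha}\big(|P_1\cap Y_j|+s\big)\qquad\text{for all } j.
\end{equation}
In particular $P_1\ne\emptyset$, since $\alpha|V|=\eta>3kL$. By Lemma~\ref{lem:sample}(a), there is a set $Q\subseteq P_1$ with $|P_1\setminus Q|\le s$ and $g(Q)\le2\alpha g(V)$. As $k_+\ge k+s$, Lemma~\ref{lem:centers} gives $w(Q)\le w(P_1)\le8\beta\alpha g(V)$.

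Let $M:=\lceil3/(2\alpha)\rceil\le5/(2\alpha)$. For each $j$, assign as many points of $Y_j$ as possible to points of $Q\cap Y_j$, with at most $M$ assigned to each. Let $B$ be the set of unassigned points. Then $|B\cap Y_j|=\max\{0,|Y_j|-M|Q\cap Y_j|\}$, which by \eqref{eq:clusters} is at most $\frac{3}{2\alpha}(|(P_1\setminus Q)\cap Y_j|+s)$. Summing over $j$,
\begin{equation}\label{eq:B}
\alpha|B|\le\tfrac32(k+1)s=3(k+1)L\le4kL.
\end{equation}
If $x$ is assigned to $q$, then the two points share an optimal center, so
\[
w(x)\le2\rho(x,q)^2+2w(q)\le4g(x)+4g(q)+2w(q).
\]
Summing over the assigned points,
\begin{equation}\label{eq:W}
w(V\setminus B)\le4g(V)+M\big(4g(Q)+2w(Q)\big)\le(40\beta+24)g(V)=:W.
\end{equation}

\medskip\noindent\emph{Step 2: the removed points are cheap.}
Condition on $P_1$ and on the resulting $C$ and $B$. The set $P_2$ is still an $\alpha$-sample of $V$. Apply Lemma~\ref{lem:sample}(a) to the indicator of $B$, and to $w$ times the indicator of $V\setminus B$. By \eqref{eq:B} and \eqref{eq:W},
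\[
|P_2\cap B|\le8kL+s\qquad\text{and}\qquad w_s(P_2\setminus B)\le2\alpha W.
\]
Thus deleting at most $8kL+2s\le t$ points from $P_2$ leaves a cost of at most $2\alpha W$, and so $v\le2\alpha W/D$. Every removed point has $w(x)\le v$. Therefore
\[
w(R)\le w(V\setminus B)+|B|v\le\Big(1+\frac{8}{9.75}\Big)W\le(73\beta+44)g(V).
\]

\medskip\noindent\emph{Step 3: few points survive.}
At most $t+D$ points of $P_2$ have $w(x)>v$. Otherwise, more than $D$ of them would remain after any deletion of at most $t$ points, contradicting $w_t(P_2)=Dv$.

Let $S$ consist of $\lceil33kL/\alpha\rceil$ points of $V$ with the largest values of $w$, with ties broken in a fixed order. This set exists because $33kL/\alpha<\eta/\alpha=|V|$, and it does not depend on $P_2$. By Lemma~\ref{lem:sample}(b) and $k\ge5$,
\[
|P_2\cap S|\ge22kL-2L\ge21.6kL>9.75(2k+1)L=t+D.
\]
Hence some point of $S$ has $w(x)\le v$, and then so does every point of $V\setminus S$. It follows that $|V'|\le|S|-1<33kL/\alpha=\frac{33}{36}|V|/n^\epsilon$.
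\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $V_i$ be the set $V$ after $i-1$ sampling rounds, and let $R_i,C_i,\alpha_i$ be the values of $R,C,\alpha$ in round $i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a sampling round \emph{good} if the conclusions of Lemma~\ref{lem:main} hold and $|P_1|+|P_2|\le(2+\epsilon)\eta$. Given the past, $|P_1|+|P_2|$ has mean $2\eta$ and variance at most $2\eta$. Since $\eta\ge40n^\epsilon\ge40/(\delta\epsilon^3)$, Chebyshev's inequality shows that the last condition fails with probability at most $2/(\epsilon^2\eta)\le0.05\delta\epsilon$. So each round is good with conditional probability at least $1-\delta\epsilon$. With probability at least $1-\delta$, every executed sampling round with index $i<1/\epsilon$ is therefore good. Assume this event.

If rounds $1,\dots,i-1$ are good and sampling round $i$ is executed, then
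\[
36kLn^\epsilon=\eta<|V_i|\le n^{1-(i-1)\epsilon},\qquad\text{so}\qquad
i<\frac1\epsilon\Big(1-\frac{\log(36kL)}{\log n}\Big)<\frac1\epsilon.
\]
Hence sampling round $\lceil1/\epsilon\rceil$ is not executed, all $r$ sampling rounds are good, and part 1 follows.

The sets $R_1,\dots,R_r,V_{r+1}$ partition $X$. Each $R_i$ contributes at most $(73\beta+44)\cost(X,\OPT)$ to the cost of $\Cout$. By Lemma~\ref{lem:centers} with $Q=S=V_{r+1}$, the last set contributes at most $4\beta\,\cost(X,\OPT)$. This gives part 3. The coordinator receives at most $r(2+\epsilon)\eta+\eta\le2(r+1)\eta$ points, which is part 4. Parts 2 and 5 hold because each sampling round selects and broadcasts at most $k_+$ centers, and the last round selects at most $k$.
\end{proof}

\paragraph{Samples of fixed size.}
HVS23 also consider uniform samples of size exactly $\alpha|V|$. Lemma~\ref{lem:sample}, and hence the theorem, holds for these too. Such a sample contains $p$ given points with probability at most $\alpha^p$, which is all that (a) uses. It avoids $p$ given points with probability at most $(1-\alpha)^p$. Since $\E[2^{-|P\cap S|}]$ is the probability that $P$ avoids a uniformly random subset of $S$, it is at most $(1-\alpha/2)^{|S|}$, which gives (b).

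\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Consider a sampling round with $P_1\ne\emptyset$, and let $y:=\max(P_1\cup P_2)$. Both $C$ and $P_2$ lie in $(0,y]$, so $v\le\cost(P_2,C)\le ny^2$. A point of $V$ larger than $y$ is at least $2ny$. Its squared distance from $C$ is thus at least $n^2y^2>v$, and it survives.

Let $\gamma:=1/\log n$. With probability at least $1-2\gamma-e^{-\eta}$, the sample $P_1$ is nonempty and both samples miss the $\lfloor\gamma/\alpha\rfloor$ largest points of $V$. In that case $|V'|\ge\lfloor\gamma|V|/\eta\rfloor$.

Put $r_0:=\lceil1/\epsilon\rceil-1$, $N_1:=n$ and $N_{i+1}:=\lfloor\gamma N_i/\eta\rfloor$. Since $\eta=n^{\epsilon+o(1)}$ and $r_0\epsilon<1$, for large $n$ we have $N_i=n^{1-(i-1)\epsilon+o(1)}>\eta$ for all $i\le r_0$. By induction, with probability at least $1-r_0(2\gamma+e^{-\eta})=1-o(1)$, we have $|V_i|\ge N_i>\eta$ for all $i\le r_0$. Then at least $r_0$ sampling rounds are executed.
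\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
We first show that Lemma~\ref{lem:main} holds with $\cost_{L/\alpha}(V,\OPT)$ in place of $\cost(V,\OPT)$. Let $F$ consist of the $\lfloor L/\alpha\rfloor$ points of $V$ furthest from $\OPT$. One more application of Lemma~\ref{lem:sample}(a) gives $|P_1\cap F|\le2L+s=4L$. There are now $k+5\le2k$ applications, so \eqref{eq:fail} still applies.

Carry out Step 1 with $V\setminus F$ and its sample $P_1\setminus F$, keeping $C=\cA(P_1,k_+)$. The sample is nonempty because $\alpha|V\setminus F|\ge\eta-L>3kL$. The resulting set $Q$ has $|P_1\setminus Q|\le6L\le k_+-k$, so Lemma~\ref{lem:centers} still applies to $P_1$. Then add $F$ to $B$. We obtain $\alpha|B|\le3(k+1)L+L\le4kL$ and $w(V\setminus B)\le(40\beta+24)g(V\setminus F)$. Steps 2 and 3 apply with this value of $W$, which proves the claim.

Now repeat the proof of Theorem~\ref{thm:main} with the stronger lemma, and set $V_{r+2}:=\emptyset$. For each $i\le r$,
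\[
|V_{i+2}|\le\frac{|V_i|}{n^{2\epsilon}}\le\frac{|V_i|}{36kn^\epsilon}=\frac{L}{\alpha_i}.
\]
So $V_{i+2}$ is one of the sets that the truncation may delete, and
\[
\cost(R_i,C_i)\le(73\beta+44)\cost_{L/\alpha_i}(V_i,\OPT)\le(73\beta+44)\cost(V_i\setminus V_{i+2},\OPT).
\]
Each point of $X$ lies in at most two of the sets $V_i\setminus V_{i+2}$. Summing over $i$ and adding the last round gives the factor $2(73\beta+44)+4\beta=150\beta+88$.
\end{proof}

\end{document}
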